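\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Id}{\mathrm{Id}}

\title{A short proof of fixed-time stability of a forward-backward dynamical system for generalized monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran, Hai, An and Vuong showed that a rescaled forward-backward dynamical system solves a generalized monotone inclusion $0\in A(x)+B(x)$ in a time bounded independently of the starting point. We give a short proof of their theorem. One use of the triangle inequality shows that the norm of the forward-backward residual satisfies a closed scalar differential inequality. Existence and uniqueness of trajectories, stability and the settling-time estimates all follow from it. The proof works in any dimension, and the resulting time bound is the best possible in terms of the contraction factor of the forward-backward operator.
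\end{abstract}

\section{Introduction}

Let $H\ne\{0\}$ be a real Hilbert space, of finite or infinite dimension. Given $A:H\to2^H$ and $B:H\to H$, we consider the problem of finding $x^*\in H$ with
\begin{equation}\label{inc}
0\in A(x^*)+B(x^*).
\end{equation}
Composite convex minimization and mixed variational inequalities have this form, with $A$ a subdifferential.

A dynamical system solves \eqref{inc} in fixed time, in the sense of Polyakov \cite{Pol}, if all its trajectories reach the solution before a common deadline. Garg, Baranwal, Gupta and Benosman \cite{GBGB} obtained such a system for mixed variational inequalities. They rescaled the proximal flow so that its speed is
\[
g(r)=c_1r^{\kappa_1}+c_2r^{\kappa_2},\qquad c_1,c_2>0,\quad 0<\kappa_1<1<\kappa_2,
\]
where $r$ is the norm of the fixed-point residual. Tran, Hai, An and Vuong \cite{THAV} extended this to \eqref{inc} with moduli of monotonicity that may be negative. Both papers take $H$ finite-dimensional and $\kappa_1$ close enough to $1$.

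Shorter arguments, valid for every $\kappa_1\in(0,1)$, are already known. Ozaslan and Jovanovi\'c \cite[Theorem 2]{OJ} treat rescalings of exponentially stable systems in $\mathbb R^n$, and Tran \cite[Theorem 3.5]{Tran} treats \eqref{inc} directly. These are the simplest earlier proofs that we know. They share the plan of \cite{GBGB,THAV}. Trajectories are supplied by a separate well-posedness result, which in \cite{GBGB} rests on a reparametrization of time. A Lyapunov function comparable to $\|x-x^*\|^2$ is differentiated. The residual is then exchanged for $\|x-x^*\|$, by an upper bound in one term and a lower bound in the other. Finally, a Lyapunov criterion for fixed-time stability is invoked.

We follow the residual itself. The speed is a function of the residual, so there is nothing to exchange. This choice of Lyapunov function goes back to Krasovskii and is familiar in contraction theory \cite{CA,DJB}. The closest use of it is by Garg \cite[Theorem 4]{Garg}, who proves fixed-time stability of a rescaled $C^1$ vector field on $\mathbb R^n$ under a condition on its Jacobian; see also \cite{AGN}. The forward-backward residual need not be differentiable, so we use a backward difference instead, a standard device in the theory of accretive operators \cite{Kato}.

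Our contributions are the following.
\begin{enumerate}
\item We derive the whole of the main theorem of \cite{THAV} from the inequality $\dot r\le-(1-\delta)g(r)$, where $\delta$ is the contraction factor of the forward-backward operator. No separate well-posedness result or fixed-time criterion is needed. Apart from calculus, we use only the theorems of Minty, Banach and Picard--Lindel\"of.
\item The resulting settling-time bound is attained, and it implies the explicit bounds of \cite{THAV}.
\item The argument uses neither compactness nor, once $\delta<1$ is known, the inner product. It therefore covers infinite-dimensional spaces, which \cite{THAV} leaves for future work.
\end{enumerate}

Section \ref{sec:pre} fixes the terminology. Section \ref{sec:main} contains the theorem, its proof and the comparison of constants. Section \ref{sec:app} specializes it to optimization and variational inequalities, and Section \ref{sec:con} concludes.

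\section{Preliminaries}\label{sec:pre}

\subsection{Monotone operators}

\begin{definition}
Let $\mu\in\mathbb R$. An operator $A:H\to2^H$ is \emph{$\mu$-monotone} if $\langle x-y,u-v\rangle\ge\mu\|x-y\|^2$ whenever $u\in A(x)$ and $v\in A(y)$. It is \emph{maximal $\mu$-monotone} if, in addition, it has no proper $\mu$-monotone extension. The prefix is dropped when $\mu=0$.
\end{definition}

The resolvent of $A$ with parameter $\lambda>0$ is $J_{\lambda A}=(\Id+\lambda A)^{-1}$. Minty's theorem \cite{Minty} states that $\Id+\gamma M$ is onto whenever $M$ is maximal monotone and $\gamma>0$.

\subsection{Solutions and stability}

Solutions of $\dot x=F(x)$ are understood to be of class $C^1$. We use the Picard--Lindel\"of theorem in its usual form. If $F$ is locally Lipschitz on an open subset $\Omega$ of a Banach space, then each $x_0\in\Omega$ is the initial value of a unique solution in $\Omega$ on a maximal interval $[0,T)$. If $T<\infty$, this solution does not converge to a point of $\Omega$ as $t\uparrow T$.

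\begin{definition}
An equilibrium $x^*$ is \emph{fixed-time stable} if
\begin{enumerate}
\item[(a)] it is Lyapunov stable, that is, $\sup_{t\ge0}\|x(t)-x^*\|\to0$ as $x(0)\to x^*$;
\item[(b)] the solution starting from any $x_0\ne x^*$ first reaches $x^*$ at a finite time $T(x_0)$, called the \emph{settling time}, and $\sup_{x_0}T(x_0)<\infty$.
\end{enumerate}
We put $T(x^*)=0$.
\end{definition}

\section{The forward-backward system and its fixed-time stability}\label{sec:main}

\subsection{The forward-backward operator}

We work under the hypothesis of \cite{THAV}.
\begin{itemize}
\item[\textbf{(A)}] $A$ is maximal $\mu_A$-monotone, $B$ is $\mu_B$-monotone and $L$-Lipschitz, and $\lambda>0$ satisfies
\[
1+\lambda\mu_A>0,\qquad 2(\mu_A+\mu_B)+\lambda\mu_A^2-\lambda L^2>0.
\]
\end{itemize}
Put
\[
U=J_{\lambda A}\circ(\Id-\lambda B),\qquad R=\Id-U,\qquad
\delta=\frac{\sqrt{1-2\lambda\mu_B+\lambda^2L^2}}{1+\lambda\mu_A}.
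\]
The radicand is nonnegative because $\mu_B\le L$. The following standard computation also appears in \cite{THAV}, and every proof discussed above needs it or an equivalent.

\begin{proposition}\label{prop}
Under \textup{\textbf{(A)}}, $U$ is a $\delta$-Lipschitz map from $H$ to $H$ and $\delta<1$. Problem \eqref{inc} has exactly one solution $x^*$, which is the only zero of $R$.
\end{proposition}

\begin{proof}
The operator $A-\mu_A\Id$ is maximal monotone, so $\Id+\lambda A=(1+\lambda\mu_A)\Id+\lambda(A-\mu_A\Id)$ is onto by Minty's theorem. If $z\in u+\lambda A(u)$ and $z'\in u'+\lambda A(u')$, then
\[
(1+\lambda\mu_A)\|u-u'\|^2\le\langle z-z',u-u'\rangle\le\|z-z'\|\,\|u-u'\|.
\]
Thus $J_{\lambda A}$ is everywhere defined, single-valued and $(1+\lambda\mu_A)^{-1}$-Lipschitz. Expanding the square gives
\[
\|x-y-\lambda(B(x)-B(y))\|^2\le(1-2\lambda\mu_B+\lambda^2L^2)\|x-y\|^2,
\]
so $U$ is $\delta$-Lipschitz. The last inequality in \textbf{(A)}, multiplied by $\lambda$, says that $\delta^2<1$. By Banach's theorem $U$ has exactly one fixed point. Finally, $x=U(x)$ means $x-\lambda B(x)\in x+\lambda A(x)$, which is \eqref{inc}.
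\end{proof}

\subsection{The rescaled dynamical system}

Fix $c_1,c_2>0$ and $0<\kappa_1<1<\kappa_2$, and let $g(s)=c_1s^{\kappa_1}+c_2s^{\kappa_2}$. The system of \cite{THAV} is
\begin{equation}\label{sys}
\dot x=-\varphi(x)R(x),\qquad
\varphi(x)=\begin{cases}g(\|R(x)\|)/\|R(x)\|&\text{if }x\ne x^*,\\ 0&\text{if }x=x^*.\end{cases}
\end{equation}
Its only equilibrium is $x^*$, and its speed is $\|\dot x\|=g(\|R(x)\|)$. Its right-hand side is locally Lipschitz on $H\setminus\{x^*\}$, since $R$ is Lipschitz and does not vanish there.

\subsection{Fixed-time stability analysis}

The proof rests on one estimate.

\begin{lemma}\label{key}
Assume \textup{\textbf{(A)}}. Let $x$ solve \eqref{sys} on an interval on which $x(t)\neq x^*$, and put $r(t)=\|R(x(t))\|$. Then $r$ is locally Lipschitz and
\begin{equation}\label{ineq}
\dot r\le-(1-\delta)\,g(r)\qquad\text{almost everywhere.}
\end{equation}
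In particular, $r$ is decreasing.
\end{lemma}

\begin{proof}
Since $x$ is $C^1$ and $R$ is Lipschitz, $r$ is locally Lipschitz, hence differentiable almost everywhere. Fix an interior point $t$ of differentiability and write $\varphi=\varphi(x(t))$. As $h\downarrow0$,
\[
d:=x(t-h)-x(t)=h\varphi R(x(t))+o(h).
\]
The vectors $R(x(t-h))$ and $R(x(t))+d$ differ by $U(x(t))-U(x(t-h))$, whose norm is at most $\delta\|d\|$. Hence
\[
r(t-h)\ge\|R(x(t))+d\|-\delta\|d\|=(1+h\varphi)\,r(t)-\delta h\varphi\, r(t)+o(h).
\]
As $\varphi\,r(t)=g(r(t))$, this reads $r(t)-r(t-h)\le-(1-\delta)h\,g(r(t))+o(h)$. Divide by $h$ and let $h\downarrow0$.
\end{proof}

We can now prove the main theorem of \cite[Section 3.3]{THAV}, with explicit constants and for all $\kappa_1\in(0,1)$, so that one may take $\varepsilon=1$ there.\footnote{The statement in \cite{THAV} refers to the unscaled system $\dot x=-\sigma R(x)$. This is a misprint for \eqref{sys}, which is the system treated in its proof. A Lipschitz system cannot reach an equilibrium in finite time.}

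\begin{theorem}\label{main}
Assume \textup{\textbf{(A)}}, and let $c_1,c_2>0$ and $0<\kappa_1<1<\kappa_2$. For every $x_0\in H$, system \eqref{sys} has a unique solution on $[0,\infty)$ with $x(0)=x_0$. The solution $x^*$ of \eqref{inc} is a fixed-time stable equilibrium of \eqref{sys}, and
\begin{equation}\label{time}
T(x_0)\le\frac1{1-\delta}\int_0^{\|R(x_0)\|}\frac{ds}{g(s)}.
\end{equation}
In particular, with $p_i=2(1-\delta)c_i$ and $\alpha_i=(1+\kappa_i)/2$, so that $\frac12<\alpha_1<1<\alpha_2$,
\begin{equation}\label{time1}
T(x_0)\le\frac1{p_1(1-\alpha_1)}+\frac1{p_2(\alpha_2-1)}.
\end{equation}
If $\alpha_1=1-\frac1{2\xi}$ and $\alpha_2=1+\frac1{2\xi}$ with $\xi>1$, then
\begin{equation}\label{time2}
T(x_0)\le\frac{\pi\xi}{\sqrt{p_1p_2}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $x_0\ne x^*$, and let $x:[0,T)\to H\setminus\{x^*\}$ be the maximal solution given by the Picard--Lindel\"of theorem. Dividing \eqref{ineq} by $g(r)$ and integrating, we get for $t<T$
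\[
(1-\delta)\,t\le\int_{r(t)}^{r(0)}\frac{ds}{g(s)}.
\]
So $T$ is at most the right-hand side of \eqref{time}, which is finite since $\kappa_1<1$. The speed is at most $g(r(0))$, so $x(t)$ has a limit as $t\uparrow T$. By maximality this limit is $x^*$. The speed $g(r(t))$ then tends to $0$, so setting $x(t)=x^*$ for $t\ge T$ gives a solution on $[0,\infty)$. This proves \eqref{time}. For $x_0=x^*$ take the constant solution.

No solution can leave $x^*$, because $r$ is continuous and decreases wherever it is positive. Together with uniqueness on $H\setminus\{x^*\}$, this gives uniqueness. Lyapunov stability also follows from the monotonicity of $r$: since $R(x)=(x-x^*)-(U(x)-U(x^*))$,
\[
(1-\delta)\|x(t)-x^*\|\le r(t)\le r(0)\le(1+\delta)\|x_0-x^*\|.
\]

It remains to estimate the integral. We have
\[
\int_0^\infty\frac{ds}{g(s)}\le\int_0^1\frac{ds}{c_1s^{\kappa_1}}+\int_1^\infty\frac{ds}{c_2s^{\kappa_2}}
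=\frac1{c_1(1-\kappa_1)}+\frac1{c_2(\kappa_2-1)},
\]
which gives \eqref{time1}, and with it fixed-time stability. In the last case $\kappa_1=1-1/\xi$ and $\kappa_2=1+1/\xi$, and the substitution $s=u^\xi$ yields
\[
\int_0^\infty\frac{ds}{g(s)}=\xi\int_0^\infty\frac{du}{c_1+c_2u^2}=\frac{\pi\xi}{2\sqrt{c_1c_2}},
\]
which gives \eqref{time2}.
\end{proof}

The two integral estimates at the end are the ones behind the criteria in \cite{Pol,PPS}. For the value of the integral with general exponents, see \cite{Ald}. The remarks below are not needed for the proof.

\begin{remark}[Sharpness]\label{sharp}
Take $A=\mu_A\Id$ with $\mu_A>0$, and $B=0$ with $\mu_B=L=0$. Then \textbf{(A)} holds and $U=\delta\,\Id$, where $\delta=1/(1+\lambda\mu_A)$ can be any number in $(0,1)$. Here \eqref{ineq} is an equality, so \eqref{time} is an equality for every $x_0$. The right-hand side of \eqref{time2} is then exactly $\sup_{x_0}T(x_0)$.
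\end{remark}

\begin{remark}[Generality]\label{general}
Lemma \ref{key} and the proof of Theorem \ref{main} use only that $U$ is a $\delta$-Lipschitz self-map of a real Banach space with $\delta<1$. They hold for every such map and every such $\delta$.
\end{remark}

\begin{remark}[The constants of \cite{THAV}]
The theorem in \cite{THAV} asserts only that suitable $p_1,p_2$ exist. Its proof proposes the values
\[
\tilde p_i=2^{\alpha_i}c_i\big[(1+\delta)^{\kappa_i-1}-\delta(1-\delta)^{\kappa_i-1}\big],
\]
where $\delta\in(0,1)$ is a Lipschitz constant of $U$ and $\kappa_1$ is restricted so that $\tilde p_1>0$. The Lyapunov inequality stated there with these values fails for large $\|x\|$ in the example of Remark \ref{sharp}, because the residual is bounded in the wrong direction in the $\kappa_2$ term. The time bounds with these values are nevertheless true, and follow from \eqref{time}.

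Indeed, splitting the integral at any $b>0$ instead of $1$ gives \eqref{time1} with $p_ib^{\kappa_i-1}$ in place of $p_i$. In the case of \eqref{time2}, this replacement does not change the product $p_1p_2$. Define $\rho>0$ by $(1-\delta)^\delta\rho^{1-\delta}=1+\delta$. The weighted arithmetic-geometric mean inequality gives
\[
(1+\delta)^{k}\le\delta(1-\delta)^{k}+(1-\delta)\rho^{k}\qquad\text{for all }k\in\mathbb R.
\]
Taking $k=\kappa_i-1$ and $b=\sqrt2\,\rho$, we obtain $\tilde p_i\le p_ib^{\kappa_i-1}$. Hence \eqref{time1} and \eqref{time2} also hold with $\tilde p_i$ in place of $p_i$.
\end{remark}

\section{Applications}\label{sec:app}

Let $\psi:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $F:H\to H$ be $\mu$-monotone and $L$-Lipschitz with $\mu>0$. With the maximal monotone operator $A=\partial\psi$ and with $B=F$, problem \eqref{inc} is the mixed variational inequality
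\[
\langle F(x^*),x-x^*\rangle+\psi(x)-\psi(x^*)\ge0\qquad\text{for all }x\in H.
\]
Here $U=\operatorname{prox}_{\lambda\psi}\circ(\Id-\lambda F)$, and Theorem \ref{main} applies for $0<\lambda<2\mu/L^2$, with $\delta=\sqrt{1-2\lambda\mu+\lambda^2L^2}$. The choice $F=\nabla f$ covers the minimization of $f+\psi$. Taking for $\psi$ the indicator function of a nonempty closed convex set covers variational inequalities, with the proximal map replaced by the projection.

\section{Conclusion}\label{sec:con}

Along the rescaled forward-backward system, the norm of the residual decreases at a rate of at least $1-\delta$ times the speed. This one fact gives well-posedness, fixed-time stability and a sharp settling-time bound, in any dimension and for all exponents $0<\kappa_1<1<\kappa_2$.

\end{document}
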